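# Short Paper - An Elementary Proof of Yaman's Theorem on Robust Combinatorial Optimization with Laminar Bounds on Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max combinatorial optimization when each weight lies in an interval and the total deviations of $m$ subsets of items are bounded from below and from above. Yaman proved that, if the subsets form a laminar family and the uncertainty set is nonempty, this problem reduces to $2^m$ nominal problems. We give a short proof of this theorem. It consists of a telescoping sum and one augmenting path argument on a tree, and it uses neither linear programming duality nor extreme points.

**Keywords** robust combinatorial optimization, interval uncertainty, laminar family, augmenting path.

## 1 Introduction

Let $N$ be a set of $n$ items and let $X\subseteq\{0,1\}^N$ be a nonempty set of feasible solutions. The nominal problem for a row vector $c$ of weights is

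$$(CO)\qquad \min_{x\in X} cx .$$

When $c$ is only known to belong to a set $U$, one judges a solution by its largest possible weight and solves

$$RCO(U)\qquad \min_{x\in X}\max_{c\in U} cx .$$

Yaman [8] introduced the following uncertainty set. The data are an interval $[l_i,u_i]$ for each item $i$, and a subset $N_k\subseteq N$ with bounds $0\le\lambda_k\le\Lambda_k$ for each $k\in K=\{1,\dots,m\}$. Write $\delta(A)=\sum_{i\in A}\delta_i$. The set $U_{G-dev}$ consists of the vectors $c=l+\delta$ with

$$0\le\delta_i\le u_i-l_i\qquad i\in N, \tag{1}$$

$$\lambda_k\le\delta(N_k)\le\Lambda_k\qquad k\in K. \tag{2}$$

We call $\delta$ *feasible* if it satisfies (1) and (2). As in [8], we assume that a feasible $\delta$ exists, since otherwise there is no worst case. The family $N_1,\dots,N_m$ is *laminar* if any two of its members are disjoint or nested. The smallest nested case shows which nominal problems to expect.

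▶ **Example.** Let $m=2$ and $N_1\subset N_2$. Each row of the table gives a set $A$ and a bound $b$ such that $\delta(A)\le b$ for all feasible $\delta$.

| $A$ | $b$ |
|---|---|
| $\emptyset$ | $0$ |
| $N_1$ | $\Lambda_1$ |
| $N_2$ | $\Lambda_2$ |
| $N_2\setminus N_1$ | $\Lambda_2-\lambda_1$ |

Each row yields an upper estimate of the worst-case weight of $x$: pay $b$, and then pay $l_i$ for each chosen item in $A$ and $u_i$ for each other chosen item. We will see that, for every $x$, one of the four estimates is exact.

Our purpose is to give a simpler proof of the main result of [8].

▶ **Theorem 1** (Yaman [8]). *If $U_{G-dev}$ is nonempty and $N_1,\dots,N_m$ is laminar, then $RCO(U_{G-dev})$ reduces to $2^m$ instances of the nominal problem $CO$.*

Section 2 discusses earlier work and writes down the nominal problems. Section 3 proves the theorem, and Section 4 contains two remarks.

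## 2 Related results and a tree formulation

Reductions of this kind go back to Bertsimas and Sim [1], who need at most $n+1$ nominal problems for a budget on the sum of the relative deviations. Poss [6] extends their approach to a fixed number of knapsack constraints. Goerigk and Lendl [4] bound the actual deviations from above on the $m$ classes of a partition, and obtain one nominal problem for each vector in $\{0,1\}^m$. Upper bounds on laminar families appear in the work of Gounaris et al. [5] on vehicle routing.

The only earlier proof of Theorem 1 that we know is the one in [8]. It dualizes the inner maximization and describes the extreme points of the resulting polyhedron. This takes six lemmas, which involve a case analysis and five separate perturbation constructions. We work instead with a single worst-case scenario and perturb at most two of its coordinates.

Our two tools are classical. The representation of a laminar family by a tree goes back to Edmonds and Giles [2]; see also Schrijver [7, Chapter 13] for its link with network matrices. The reachability argument in Lemma 3 is the one by which Ford and Fulkerson [3] obtain a minimum cut from a maximum flow. Our contribution is to observe that these tools give Theorem 1 directly. No result from the cited works is used in the proof.

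From now on, the hypotheses of Theorem 1 are in force. We regard $N$ and $K$ as disjoint and put $V=N\cup K$. For an item $i$, let $N_i=\{i\}$, $\lambda_i=0$ and $\Lambda_i=u_i-l_i$. Then (1) and (2) together read

$$\lambda_v\le\delta(N_v)\le\Lambda_v\qquad v\in V.$$

Number the sets so that $|N_1|\le\dots\le|N_m|$. We form a tree on $V$ and an additional root $r$ by giving each $v\in V$ a parent $p(v)$. The parent of an item $i$ is the first $k\in K$ with $i\in N_k$. The parent of $k\in K$ is the first $j>k$ with $N_k\subseteq N_j$. If there is no such index, the parent is $r$. By laminarity, the sets that contain a given item form a chain, and the path from that item to $r$ visits exactly their indices. Hence, for $i\in N$ and $v\in V$,

$$i\in N_v\iff v\text{ lies on the path from } i \text{ to } r. \tag{3}$$

For $y\in\{0,1\}^K$, put $y_r=0$ and define

$$b(y)=\sum_{k\in K:\,y_k>y_{p(k)}}\Lambda_k\;-\sum_{k\in K:\,y_k<y_{p(k)}}\lambda_k,
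\qquad
c^y_i=\begin{cases}u_i&\text{if } y_{p(i)}=0,\\ l_i&\text{if } y_{p(i)}=1.\end{cases}$$

Neither $b(y)$ nor $c^y$ depends on $x$. We will prove that

$$\max_{c\in U_{G-dev}}cx=\min_{y\in\{0,1\}^K}\big(b(y)+c^yx\big)\qquad\text{for all } x\in\{0,1\}^N. \tag{4}$$

## 3 Proof of Theorem 1

We prove the two inequalities in (4) in turn. Fix $x\in\{0,1\}^N$, and extend each $y\in\{0,1\}^K$ to the whole tree by $y_r=0$ and $y_i=x_i$ for $i\in N$.

▶ **Lemma 2.** *For every feasible $\delta$ and every $y\in\{0,1\}^K$, we have $(l+\delta)x\le b(y)+c^yx$. Equality holds if, for all $v\in V$,*

$$y_v>y_{p(v)}\ \Rightarrow\ \delta(N_v)=\Lambda_v
\qquad\text{and}\qquad
y_v<y_{p(v)}\ \Rightarrow\ \delta(N_v)=\lambda_v. \tag{5}$$

**Proof.** By (3), the sum of $y_v-y_{p(v)}$ over all $v$ with $i\in N_v$ telescopes to $y_i-y_r=x_i$. Therefore

$$\sum_{i\in N}x_i\delta_i=\sum_{v\in V}(y_v-y_{p(v)})\,\delta(N_v)\;\le\sum_{v\in V:\,y_v>y_{p(v)}}\Lambda_v\;-\sum_{v\in V:\,y_v<y_{p(v)}}\lambda_v ,$$

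with equality under (5). On the right, the nodes of $K$ contribute $b(y)$. An item $i$ contributes $(u_i-l_i)x_i$ if $y_{p(i)}=0$, and nothing otherwise. Adding $lx$ to both sides gives the claim. ◀

▶ **Lemma 3.** *If $\delta$ maximizes $\sum_{i\in N}x_i\delta_i$ among the feasible vectors, then some $y\in\{0,1\}^K$ satisfies (5).*

**Proof.** For each $v\in V$, draw an arc $v\to p(v)$ if $\delta(N_v)<\Lambda_v$, and an arc $p(v)\to v$ if $\delta(N_v)>\lambda_v$. Let $S=\{i\in N:x_i=1\}$, and let $R\supseteq S$ be the set of nodes that can be reached from $S$ along these arcs.

Suppose that a directed path leads from some $i\in S$ to a node $w$ that is either the root or an item outside $S$. Increase $\delta_i$ by $\epsilon>0$ and, if $w$ is an item, decrease $\delta_w$ by $\epsilon$. The sum $\delta(N_v)$ increases only if $N_v$ contains $i$ but not $w$. By (3), the path then leaves the subtree rooted at $v$, so it uses the arc $v\to p(v)$, and $\delta(N_v)<\Lambda_v$. Likewise, $\delta(N_v)$ decreases only if the path enters this subtree through the arc $p(v)\to v$, and then $\delta(N_v)>\lambda_v$. For small $\epsilon$, the new vector is thus feasible and its objective value is larger by $\epsilon$, a contradiction.

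Consequently $r\notin R$ and $R\cap N=S$, so the indicator vector $y$ of $R$ has $y_r=0$ and $y_i=x_i$ for all $i\in N$. No arc leaves $R$, and this is exactly condition (5). ◀

The feasible vectors form a nonempty compact set, so a maximizer $\delta$ exists, and Lemmas 2 and 3 prove (4). Before finishing, we note that (4) also recovers Corollary 8 of [8].

▶ **Corollary 4.** *Under the hypotheses of Theorem 1, replacing $\lambda_k$ by $0$ for all $k\in K$ with $p(k)=r$ does not change the worst-case weight of any solution. For a partition of $N$, this applies to all $k\in K$.*

**Proof.** Since $y_r=0$, these bounds do not occur in (4). ◀

**Proof of Theorem 1.** Minimize (4) over $x\in X$ and exchange the two minima:

$$\min_{x\in X}\max_{c\in U_{G-dev}}cx=\min_{y\in\{0,1\}^K}\Big(b(y)+\min_{x\in X}c^yx\Big).$$

The right-hand side requires one nominal problem for each of the $2^m$ vectors $y$. Let $y^*$ attain the outer minimum, and let $x^*$ solve the nominal problem with weights $c^{y^*}$. By (4), the worst-case weight of $x^*$ is at most $b(y^*)+c^{y^*}x^*$, which is the optimal value. Hence $x^*$ solves $RCO(U_{G-dev})$. ◀

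## 4 Concluding Remarks

First, the labels $y$ explain the structure found in [8]. The dual variables $\sigma_k$ and $\upsilon_k$ used there for the upper and lower bounds in (2) correspond to the positive and negative parts of $y_k-y_{p(k)}$. Much of the work in [8] goes into showing that, at an extreme point, the nonzero values of $\sigma_k-\upsilon_k$ along a path from the root are $+1,-1,+1,\dots$ In our setting this is automatic, because they are the jumps of a binary sequence that starts at $0$.

Second, a formula of the form (4) cannot in general have fewer than $2^m$ terms. Partition $2m$ items into pairs $N_1,\dots,N_m$, and let $l_i=\lambda_k=0$ and $u_i=\Lambda_k=1$. The worst-case weight $W(x)$ is then the number of pairs that $x$ meets. Let $x\ne x'$ be two of the $2^m$ solutions that are unions of pairs. Exchanging between them one coordinate in which they differ gives $z$ and $z'$ with $z+z'=x+x'$ and $W(z)+W(z')=W(x)+W(x')+1$. Hence no affine function that is at least $W$ on $\{0,1\}^N$ agrees with $W$ at both $x$ and $x'$. This bound concerns formulas valid on all of $\{0,1\}^N$, and it does not exclude faster algorithms for particular sets $X$.
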